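\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1:}\ }{\hfill$\Box$\medskip}

\title{Optimal Sketches and Estimators for Set Intersection and Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minwise hashing estimates the intersection of two sets from $k$ hashed values per set. Li and K\"onig showed that, when the set sizes are known, maximum likelihood lowers the variance to a value $V_{MLE}$ which is especially small at high containment. We show that a different sketch, with storage of no larger order, has a mean square error whose leading term is $O((1-R)V_{MLE})$ for all pairs at once, where $R$ is the resemblance. For containment at least $1/2$, a constant number of bits per hashed value keeps this gain up to a factor $\log^2\frac{2}{1-R}$. Both statements are cases of one theorem. For any prescribed error that varies regularly with the two set sizes and the intersection, we give a formula for the number of bits needed, a sketch that attains it, and a lower bound for all sketches. The bounds are non-asymptotic and match up to constant factors in storage and error.
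\end{abstract}

\section{Introduction}

Search engines and database systems often need the overlap of two sets of which they keep only short summaries. The usual summary is {\em minwise hashing}~\cite{Broder}, which records the minimum of a set under each of $k$ random permutations. Its {\em $b$-bit} variant~\cite{LK10} keeps a few bits of each minimum.

Let $S_1,S_2\subseteq\Omega=\{0,\dots,D-1\}$ have known sizes $f_1\ge f_2\ge1$, and write
\begin{align*}
&a=|S_1\cap S_2|,\qquad x=f_1-a,\qquad y=f_2-a,\\
&u=x+y+a,\qquad d=x+y,\qquad m=\min(a,y).
\end{align*}
Thus $u$ is the size of the union, $d$ is the size of the symmetric difference, and $x\le d\le 2x$. The {\em resemblance} is $R=a/u$ and the {\em containment} is $T=a/f_2$. Estimating $a$ is the same as estimating $y$.

A summary is computed before its partner is known, so it has to serve every pair. In this paper we determine which errors can be achieved for all pairs simultaneously with a given number of bits.

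\subsection{The 3-Cell Estimator and Its Successors}

Li and K\"onig~\cite[Lemma 2]{LK11} count how often the first minimum is equal to, below, or above the second, and maximize the likelihood of these counts. Their estimator has variance $V_{MLE}+O(1/k^2)$, where
\begin{align}\label{eq:mle}
V_{MLE}=\frac1k\,\frac{u^2}{\frac{f_1+f_2}{a}+\frac{f_2}{x}+\frac{f_1}{y}}
=\frac1k\,\frac{u^2}{u\left(\frac1a+\frac1x+\frac1y\right)-1}
\end{align}
(read as $0$ if $m=0$). Since $u(\frac1a+\frac1x+\frac1y)\ge9$,
\begin{align}\label{eq:order}
\frac{um}{3k}\le V_{MLE}\le\frac{9um}{8k}.
\end{align}

Cohen, Katzir and Yehezkel~\cite{CKY} computed the Fisher information of the complete, continuous hash values. With known sizes, their Eq.~(9) removes the $-1$ from (\ref{eq:mle}), a gain of at most $9/8$. Likelihood methods have also been developed for bottom-$k$ samples~\cite{LC,Ting}, and for the shorter registers of Ertl's SetSketch~\cite{Ertl}. All of these compare the sets on a fraction of order $k/u$ of the union, and for $k\ll u$ their variance stays of order at least $um/k$. A large improvement calls for a different sketch.

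\subsection{Containment and the Symmetric Difference}

Common elements cancel in a linear sketch. The Odd Sketch of Mitzenmacher, Pagh and Pham~\cite{MPP} uses this to obtain a variance of order $d^2/k$ from $k$ bits, once it is tuned to the scale of $d$. It does not tell the two sides of the difference apart, so it loses the factor $m$ which makes (\ref{eq:mle}) attractive at high containment. Reconciling a subsample~\cite{MTZ,EGUV} does tell the sides apart, but spends a logarithmic number of bits per sampled element at each scale of $d$.

We will obtain both advantages, that is, an error of order $xy/k$, at a constant number of bits per sampled element. The statistic we use is the negative part of a difference of two count vectors. Such differences were used earlier by Guo and Li~\cite{GL} for set reconciliation.

\subsection{The Number of Bits}

Pagh, St\"ockel and Woodruff~\cite{PSW} proved that $b$-bit minwise hashing is optimal within a constant factor in a worst-case sense. This leaves room for much smaller errors on particular kinds of pairs. The dependence on all of $f_1,f_2,a$ has been studied for interactive communication by Ghazi, Kamath and Sudan~\cite{GKS} and by Guan, Huang, Yao and Ye~\cite{GHYY}, whose characterizations of the randomized complexity are tight up to polynomial factors. For sketches, we will give a characterization that is tight up to constants.

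\section{The Optimal Storage for a Given Accuracy}

Fix a power of two $F\ge2$ which bounds the set sizes, and assume $D\ge16F$. A {\em scheme with $B$ bits} maps each set to a string of $B$ bits, using randomness shared by all sets. Its estimator $\hat a$ sees the two strings, the two sizes and the shared randomness. As with the permutations of minwise hashing, the randomness is not charged as storage. For a fixed pair, $\MSE=\E(\hat a-a)^2$. We write $\log$ for $\log_2$.

The {\em type} of a pair is $(x,y,a)$. A {\em target} is a function $\varepsilon(x,y,a)\ge1$ on types, giving the desired root mean square error. We call it {\em regular}, with constant $L\ge1$, if the following hold whenever the arguments are types:
\begin{align}
&|\varepsilon(x+1,y+1,a-1)-\varepsilon(x,y,a)|\le1/2,\label{eq:R1}\\
&\varepsilon(x',y,a')\le L\,\varepsilon(x,y,a)\quad\text{for } x\le x'\le2x,\ \ a\le a'\le2a.\label{eq:R2}
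\end{align}
These conditions exclude special demands at isolated intersections or isolated set sizes.

A pair belongs to {\em class} $n$, a power of two, if $n/2<f_1\le n$. Put $m_j=\min(a,2^{-j}y)$. For integers $i,j\ge0$ with $2^i\le n$ and $2^{i+j}\le D$, define
\begin{align}\label{eq:pij}
p_{ij}(n)=\max\left\{\min\left(1,\frac{m_j}{\varepsilon^2}\right):\ (x,y,a)\text{ in class }n,\ \ 2^i\le x<2^{i+1},\ \ m_j\ge\varepsilon\right\},
\end{align}
where an empty maximum is $0$. Note that $p_{ij}$ is non-increasing in $j$. Finally, let
\begin{align}\label{eq:Phi}
\Phi(\varepsilon)=\max_{n\le F}\ \sum_{i,j}2^i\,p_{ij}(n).
\end{align}
One may read $2^ip_{ij}$ as the number of samples, at the scale $x\approx2^i$, for which bit $j$ of a fingerprint must be kept.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every regular target $\varepsilon$:
\begin{enumerate}
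\item[(a)] Some scheme with at most $C(\Phi(\varepsilon)+\log F)$ bits has $\MSE\le C\varepsilon^2$ for every pair.
\item[(b)] Any scheme with $\MSE\le(\varepsilon/(64L))^2$ for every pair uses at least $c\,\Phi(\varepsilon)$ bits. This holds even if the estimator is given the whole set $S_2$.
\end{enumerate}
\end{theorem}
\begin{pf}
See Section~\ref{sec:upper} for (a) and Section~\ref{sec:lower} for (b).
\end{pf}

The term $\log F$ is of the same order as the cost of storing the size of a set. If that cost is counted, both bounds are of order $\Phi(\varepsilon)+\log F$.

\subsection{Three Levels of Storage}

Let $\Lambda=2+\ln(f_1/x)$, which is of order $\log\frac{2}{1-R}$. Products such as $x\Lambda^2$ are read as $0$ when $x=0$.

\begin{corollary}\label{cor:up}
Let $2\le k\le F$ and $h=x\Lambda^2/k$. Each line below is achieved by one scheme for all pairs:
\begin{align}
B&=O(k\log F), & \MSE&=O\left(xm/k+x^2/k^2+1\right);\label{eq:c1}\\
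B&=O(k\log k+\log F), & \MSE&=O\left(hm+h^2+1\right);\label{eq:c2}\\
B&=O(k+\log F), & \MSE&=O\left(hy+h^2+1\right).\label{eq:c3}
\end{align}
\end{corollary}

\begin{corollary}\label{cor:low}
There is a constant $k_0$ such that the following hold for $k_0\le k\le\sqrt F$, each error bound being required for all pairs.
\begin{enumerate}
\item $\MSE\le xm/k+x^2/k^2+1$ requires $\Omega(k\log F)$ bits.
\item If $D\ge kF$, then $\MSE\le V_{MLE}+u^2/k^2+1$ requires $\Omega(k\log k)$ bits.
\item If $k\ge k_0\log F$ and $h=x\Lambda/k$, then $\MSE\le hy+h^2+1$ requires $\Omega(k\log\log F)$ bits.
\end{enumerate}
\end{corollary}
\begin{pf}
Both corollaries are derived in Appendix~\ref{app:cor}.
\end{pf}

\subsection{Comparing with Other Estimators}

By (\ref{eq:order}), $xm/k\le3(1-R)V_{MLE}$. We observe the following.
\begin{itemize}
\item Storing $k$ full hashed values takes $k\log D$ bits. With storage of no larger order, (\ref{eq:c1}) multiplies the leading term (\ref{eq:mle}) by $O(1-R)$. It needs no advance knowledge of $R$ or $T$.
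\item The better of minwise hashing and an ideally tuned Odd Sketch has variance of order $\min(um,x^2)/k$. When $x/m\le k\le xm$, the bound (\ref{eq:c1}) is smaller by a factor of order $\min(u/x,\,x/m)$. This is unbounded for $y\ll x\ll u$, as when a document is revised mostly by additions.
\item If $T\ge1/2$, then $y=m$. So (\ref{eq:c3}) retains these gains in the leading term, up to a factor $\Lambda^2$, with $O(k+\log F)$ bits in total. Since $x\Lambda^2\le4f_1$, this leading term is always $O(V_{MLE})$. By Corollary~\ref{cor:low}, $\Lambda^2$ cannot be replaced by $\Lambda$.
\item Low containment is more expensive. For sparse sets, no scheme with $O(k)$ bits matches $V_{MLE}$ on all pairs. The order $k\log k$ is necessary, and it already suffices for the better bound (\ref{eq:c2}).
\end{itemize}

\section{Estimators from Signed Counts}\label{sec:upper}

We subsample each set, hash the sample into bins, and keep just enough to recover the difference of two count vectors. In this section $\Phi=\Phi(\varepsilon)$, and all implied constants are absolute.

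\subsection{Recovering a Sparse Difference}

The first tool is syndrome coding of a difference, an idea of K\"orner and Marton~\cite{KM}.

\begin{lemma}\label{lem:syn}
For integers $N\ge K\ge1$, each vector in $\mathbb Z^N$ can be given a {\em syndrome} of $O(K\log(2N/K))$ bits with the following property. A decoder, given the syndromes of $z_1$ and $z_2$, returns an integer vector of $\ell_1$ norm at most $K$, which equals $z_1-z_2$ whenever $\|z_1-z_2\|_1\le K$.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:syn}.
\end{pf}

\subsection{The Negative-Mass Estimator}

Throw $X$ positive and $Y$ negative balls independently and uniformly into $N$ bins. Let $Z\in\mathbb Z^N$ be the vector of signed counts, and let $W=\sum_r\max(-Z_r,0)$ be its {\em negative mass}. This plays the role of the count $k_>$ in~\cite{LK11}. It vanishes when $Y=0$, however many positive balls collide.

\begin{lemma}\label{lem:neg}
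Let $N\ge4K$. There is an estimator $\hat Y=\hat Y(Z)\in[0,K]$ such that $\E(\hat Y-Y)^2\le32XY/N$ whenever $X+Y\le K$.
\end{lemma}
\begin{pf}
The sum of the entries of $Z$ is $\Delta=X-Y$. For integers $t\ge\max(0,-\Delta)$ with $2t+\Delta\le K$, let $g(t)$ be the expected negative mass of $t+\Delta$ positive and $t$ negative balls. Let $\hat Y$ be a $t$ minimizing $|g(t)-W|$.

Write $W=Y-\Gamma$, where $\Gamma$ is the sum over bins of the smaller of the numbers of positive and negative balls. Adding a ball raises $\Gamma$ by $0$ or $1$, and by $1$ only if its bin holds a ball of the opposite sign. Adding one ball of each sign therefore gives, within the range of $t$,
\[
g(t+1)-g(t)\ge1-\frac{t+(t+\Delta+1)}{N}\ge\frac12 .
\]
The Efron--Stein inequality bounds $\mathrm{Var}(\Gamma)$ by the sum, over balls, of the expected squared change when that ball is deleted. Hence $\mathrm{Var}(W)\le X\cdot Y/N+Y\cdot X/N$. The claim follows from $|\hat Y-Y|\le2|g(\hat Y)-g(Y)|\le4|W-g(Y)|$.
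\end{pf}

\subsection{The Sketch}

\paragraph{Tables.}
Class $n$ has one table for each $(i,j)$ with $j\in\{0,1,2,4,8,\dots\}$ and $p_{ij}>0$. Its {\em rate} $p\le1$ is $p_{ij}$ rounded up to a power of two. A type attaining (\ref{eq:pij}) shows that $p_{ij}\ge1/\varepsilon\ge1/x>2^{-i-1}$. So
\[
K=2^{14+i}p,\qquad N=4^{j+1}K
\]
are positive integers. The table samples each element of $\Omega$ independently with probability $p$, and assigns the sampled elements to $N$ bins.
\begin{itemize}
\item If $2^{i+2j}\le D$, the bins are independent and uniform, and we put $\lambda=4^{-j}$.
\item Otherwise the table is {\em exact}. The $r$-th sampled element of $\Omega$ goes to bin $r\bmod N$, and we put $\lambda=0$. In this case $N\ge6pD$.
\end{itemize}
The {\em count vector} of a set lists the number of its sampled elements in each bin. A table with $2^i\ge n/4$ is a {\em top} table. Every table comes in two copies, and all copies of all tables are independent.

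\paragraph{The pilot.}
To find the scale of $d$ we use the parity tests of Kushilevitz, Ostrovsky and Rabani~\cite{KOR}. For $0\le i\le\log(2n)$, class $n$ has
\begin{align}\label{eq:Q}
Q_i=80+\Big\lceil\sum_{i'}2^{-|i-i'|}\,2^{i'}p_{i'0}\Big\rceil
\end{align}
random subsets of $\Omega$, each containing each element independently with probability $2^{-i-1}$. They are independent of one another and of the tables. The {\em pilot} of a set consists of the parities of the sizes of its intersections with these subsets.

\paragraph{What is stored.}
A set of size $f$ stores the following.
\begin{enumerate}
\item For the at most two classes with $f\le n<4f$, it stores the pilot. For every table of these classes, it stores the syndrome of its count vector and its number of sampled elements, capped at $K$.
\item For the classes with $n\ge4f$, it keeps only the top tables with $pf\ge1$. It stores the count vector itself if the total count is at most $6pf$, and the zero vector otherwise. The syndrome and the capped total are then computed from the stored vector.
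\end{enumerate}

\begin{lemma}\label{lem:size}
The sketch has $O(\Phi+\log F)$ bits.
\end{lemma}
\begin{pf}
Since $p_{ij}$ is non-increasing in $j$, we have $(j/2)p_{ij}\le\sum_{j/2<j'\le j}p_{ij'}$ for $j\ge1$. Hence $\sum(j+1)K=O(\Phi)$, the sum being over the tables of one class. In item 1, a table takes $O((j+1)K)$ bits by Lemma~\ref{lem:syn}, and the pilot takes $\sum_iQ_i=O(\Phi+\log F)$ bits.

In item 2, put $K'=\lfloor6pf\rfloor\ge6$. There are $\binom{N+K'}{K'}$ possible vectors, and $N/K'=O(4^jn/f)$. The table thus takes $O(pf(j+1)\log(n/f))$ bits. For a top table $pn\le K$, so class $n$ costs $O\left(\frac fn\log\frac nf\right)\Phi$. The sum over the powers of two $n\ge4f$ is $O(\Phi)$.
\end{pf}

\subsection{Two Estimators from Each Table}

Fix a pair of class $n$, and a table of that class which both sets store. Decode the difference $Z$ of the count vectors. Let $\hat Y$ be given by Lemma~\ref{lem:neg}, or be the negative mass of $Z$ if the table is exact. Let $n_2$ be the stored number of sampled elements of $S_2$. We form two estimates of $y$, each clipped to $[0,f_2]$ and each accompanied by a function on $[0,f_2]$:
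\begin{align}
\hat y&=\frac{\hat Y}{p}, & v(t)&=\frac{(1-p)t+\lambda t}{p}+\frac1{p^2};\label{eq:e1}\\
\hat y&=f_2-\frac{n_2-\hat Y}{p}, & v(t)&=\frac{(1-p)(f_2-t)+\lambda t}{p}+\frac1{p^2}.\label{eq:e2}
\end{align}
The second is formed for top tables only. In both cases $v\ge p^{-2}$ and $v$ is $(2/p)$-Lipschitz.

\begin{lemma}\label{lem:table}
If $d\le2^{11+i}$, each of these estimates satisfies $\E(\hat y-y)^2=O(v(y))$.
\end{lemma}
\begin{pf}
Let $X$ and $Y$ be the numbers of sampled elements in $S_1\setminus S_2$ and $S_2\setminus S_1$. We use the Chernoff bound in this form: a binomial variable reaches a value $z$ of at least six times its mean with probability at most $2^{-z}$.

Consider three overflow events: $X+Y>K$; an exact table samples more than $N$ elements of $\Omega$; a top table samples more than $K$ elements of $S_2$. Each has probability at most $2^{-K}$. The error is always at most $K/p$. For (\ref{eq:e1}) this holds because $\hat Y/p$ and $y$ both lie in $[0,K/p]$, and for (\ref{eq:e2}) because $f_2\le n\le K/p$. So these events contribute at most $3\cdot2^{-K}K^2/p^2=O(p^{-2})$. A fourth overflow occurs if $S_2$ uses item 2 and has more than $6pf_2$ sampled elements. It contributes at most $2^{-6pf_2}f_2^2=O(p^{-2})$.

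All four events are determined by the sample. Given a sample without overflow, $Z$ is decoded correctly. Then $\E(\hat Y-Y)^2\le32KY/N=8\lambda Y$ for a hashed table, and $\hat Y=Y$ for an exact one. After division by $p^2$ and averaging over the sample, this contributes $O(\lambda y/p)$.

It remains to add the sampling error. In (\ref{eq:e1}), $Y/p$ has mean $y$ and variance $(1-p)y/p$. In (\ref{eq:e2}), without overflow, $n_2-Y$ is the number of sampled common elements. This number, divided by $p$, has mean $a$ and variance $(1-p)a/p$. Clipping does not increase the error.
\end{pf}

\subsection{Combining the Tables}

The best table depends on the unknown type. The pilot first discards the tables which are likely to overflow. If $f_2\le n/4$, put $U=n$. Otherwise both sets store the pilot. Then put $U=2^i$ for the largest $i$ at which more than $Q_i/4$ parities disagree, and $U=0$ if there is no such $i$. Call $U$ {\em good} if $d/2<U\le128d$.

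\begin{lemma}\label{lem:pilot}
Let $d\ge1$ and $\ell=\lfloor\log d\rfloor$. Then $\E\left[(U+d)^2\,1\{U\text{ is not good}\}\right]=O(d^2/Q_\ell^2)$.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:pilot}.
\end{pf}

A table of class $n$ is {\em eligible} if both sets store it and $2^{10+i}\ge U$. The estimator proceeds as follows.
\begin{enumerate}
\item For each rate and each of the forms (\ref{eq:e1}) and (\ref{eq:e2}), keep the estimate from an eligible table with the smallest $\lambda$ among those of that rate which offer that form. Index the retained candidates by $\tau$.
\item Using the first copies of the tables, choose $\hat\tau$ to minimize $w_\tau=v_\tau(\hat y_\tau)$.
\item Recompute candidate $\hat\tau$ from the second copy and clip it to $[0,2U]$. Call the result $\hat y$, with $\hat y=0$ if there are no candidates. Return $\hat a=f_2-\hat y$.
\end{enumerate}
The loss from this selection does not depend on the number of candidates.

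\begin{lemma}\label{lem:select}
Condition on a good $U$ for which there are candidates. Then $\E(\hat y-y)^2=O(\min_\tau v_\tau(y))$.
\end{lemma}
\begin{pf}
Eligible tables have $d<2U\le2^{11+i}$, so Lemma~\ref{lem:table} applies to them. The last clipping does no harm, as $y<2U$. Write $v_\tau$ for $v_\tau(y)$, and let $*$ be a candidate minimizing it. The second copies are independent of $\hat\tau$, so it suffices to show $\E v_{\hat\tau}=O(v_*)$.

The Lipschitz property and $1/p_*\le\sqrt{v_*}$ give $\E w_*\le v_*+(2/p_*)\,O(\sqrt{v_*})=O(v_*)$. By the Lipschitz property and Chebyshev's inequality,
\begin{align}\label{eq:cheb}
v_\tau\,\Prob(w_\tau<v_\tau/2)\le v_\tau\,\Prob\left(|\hat y_\tau-y|>p_\tau v_\tau/4\right)=O(p_\tau^{-2}).
\end{align}
Since $p_{\hat\tau}^{-2}\le w_{\hat\tau}\le w_*$,
\[
v_{\hat\tau}\le2w_*+\sum_\tau v_\tau\,1\{w_\tau<v_\tau/2\}\,1\{p_\tau^{-2}\le w_*\}.
\]
If $p_\tau\ne p_*$, the two indicators come from different tables and are independent. If $p_\tau=p_*$, the second is identically $1$. By (\ref{eq:cheb}), the sum therefore has expectation at most a constant times $\E\sum_\tau p_\tau^{-2}1\{p_\tau^{-2}\le w_*\}$. The rates are powers of two and each occurs at most twice, so this is at most $\frac83\E w_*$.
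\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:size} bounds the storage. Fix a pair and let $\varepsilon=\varepsilon(x,y,a)$. If $\varepsilon>f_2/6$, the error is at most $f_2<6\varepsilon$. If $d=0$, then $U=0$ and the answer is exact. Assume from now on that $\varepsilon\le f_2/6$ and $d\ge1$.

{\em A nearby type.} We define a type $(\tilde x,\tilde y,\tilde a)$ with the same set sizes, and mark its parameters by tildes. If $m\ge2\varepsilon$, take the type itself. Otherwise raise the smaller of $a,y$ to $\lceil2\varepsilon\rceil\le3\varepsilon\le f_2/2$. Then
\begin{align}\label{eq:near}
|\tilde y-y|\le3\varepsilon,\qquad\tilde\varepsilon\le\min(\tilde m,3\varepsilon),\qquad\tilde x\ge x/2.
\end{align}
Indeed, if the type was moved, (\ref{eq:R1}) gives $\tilde\varepsilon\le\varepsilon+\lceil2\varepsilon\rceil/2\le\lceil2\varepsilon\rceil=\tilde m$. Raising $y$ raises $x$. After raising $a$ we have $\tilde a\le\tilde y\le\tilde x$, and so $\tilde x\ge f_1/2$.

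{\em A table for this type.} Let $i=\lfloor\log\tilde x\rfloor$ and $\mu=\min(\tilde m,\tilde\varepsilon^2)\ge\tilde\varepsilon$. Let $j^*\ge0$ be the largest integer with $2^{-j^*}\tilde y\ge\mu$. Let $j$ be the largest member of $\{0,1,2,4,\dots\}$ with $j\le j^*$ and $2^{i+j}\le D$. Then $\tilde m_j\ge\mu\ge\tilde\varepsilon$, so table $(i,j)$ exists and
\begin{align}\label{eq:rate}
p\ge p_{ij}\ge\mu/\tilde\varepsilon^2\ge1/\tilde\varepsilon .
\end{align}
By the maximality of $j$, and because $D\ge16\cdot2^i$, either $j^*\le2j$ or the table is exact. In both cases $\lambda\tilde y\le2\mu$, whence $\lambda\tilde y/p\le2\tilde\varepsilon^2$. Also $(1-p)\tilde m/p\le\tilde\varepsilon^2$: this follows from (\ref{eq:rate}) if $\mu=\tilde m$, and otherwise $p=1$.

Use (\ref{eq:e1}) if $\tilde y\le\tilde a$, and (\ref{eq:e2}) otherwise. In the latter case $\tilde x\ge f_1/2>n/4$, so the table is a top table, as required. We obtain $v(\tilde y)\le4\tilde\varepsilon^2$. By (\ref{eq:near}) and the Lipschitz property, $v(y)\le4\tilde\varepsilon^2+6\tilde\varepsilon\varepsilon\le54\varepsilon^2$.

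{\em Eligibility.} Both sets store this table. This is clear if $f_2>n/4$. If $f_2\le n/4$, then $\tilde x\ge f_1-f_2>n/4$, so the table is a top table, and $pf_2\ge f_2/\tilde\varepsilon\ge1$. Moreover $2^i>\tilde x/2\ge d/8$, so the table is eligible whenever $U$ is good. The retained candidate with the same rate and form has no larger $v(y)$. By Lemma~\ref{lem:select}, good values of $U$ contribute $O(\varepsilon^2)$ to the MSE.

{\em Failure of the pilot.} The error is always at most $2U+d$. Since $2^i>d/8$, we have $i\ge\ell-2$. Then (\ref{eq:Q}) and (\ref{eq:rate}) give $Q_\ell\ge2^{-|\ell-i|}2^ip_{i0}\ge d/(32\tilde\varepsilon)$. By Lemma~\ref{lem:pilot}, the other values of $U$ contribute $O(\varepsilon^2)$ as well.
\end{pf}

\section{A Lower Bound for All Sketches}\label{sec:lower}

We build one random set whose sketch must carry $\Omega(2^ip_{ij})$ bits about a separate part of the set for each $(i,j)$ in a suitable range. The blocks of geometrically growing size follow the augmented indexing argument of Kane, Nelson and Woodruff~\cite{KNW}. Bounding a divergence by a squared correlation times a mutual information follows Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. Information is measured in nats.

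\subsection{The Hard Distribution}

Fix a class $n$ attaining (\ref{eq:Phi}). For $0\le i\le\log n$, let
\[
b_i=\left\lfloor\tfrac12\log(D/2^i)\right\rfloor-1\ge1,\qquad g_0=1,\qquad g_i=2^{i-1}\quad(i\ge1).
\]
{\em Block} $i$ consists of $g_i$ {\em groups}, each a copy of $\{0,1\}^{b_i}$. All groups are placed disjointly in $\Omega$. They occupy at most $\sum_i\frac12\sqrt{2^iD}<2\sqrt{nD}\le D/2$ elements. The set $S_1$ takes one uniform string from each group, independently. It has $n$ elements, of which $n-2^i$ lie in the blocks above $i$.

For $0\le j<b_i$, let $\xi_{ij}\in\{0,1\}^{g_i}$ list bit $j$ of the strings chosen in block $i$. Order the pairs $(i,j)$ by decreasing $i$, and then by decreasing $j$. Let $G_{ij}$ consist of the shared randomness and all earlier vectors $\xi$. Let $M$ be the sketch of $S_1$, and put $I_{ij}=I(M;\xi_{ij}\mid G_{ij})$. By the chain rule,
\begin{align}\label{eq:chain}
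\sum_i\sum_{j<b_i}I_{ij}\le B\ln2 .
\end{align}

\subsection{The Information in One Bit Position}

\begin{lemma}\label{lem:info}
Under the hypothesis of Theorem~\ref{thm:main}(b), $I_{ij}\ge2^{-11}\cdot2^ip_{ij}$ for $j<b_i$.
\end{lemma}
\begin{pf}
We may assume $p_{ij}>0$. Let $(x,y,a)$ attain (\ref{eq:pij}), and put $\varepsilon=\varepsilon(x,y,a)$. Choose integers $x'\in[x,2x]$ and $a'\in[a,2a]$ with $x'+a'=n$. Let
\[
t=\left\lceil\min(m_j,\varepsilon^2)/4\right\rceil,\qquad\rho=\varepsilon/(4t).
\]
From $1\le\varepsilon\le m_j<2^{i+1}\le4g_i$ we get $\rho\le1$ and $t\le\min(m_j,\varepsilon^2,g_i)$.

{\em The second set.} Abbreviate $\xi=\xi_{ij}$ and $G=G_{ij}$. Select a uniform set $J$ of $t$ groups of block $i$. For each $s\in J$, draw a guess $\eta_s$ of the bit $\xi_s$. The guesses are independently correct, with probability $1/2$ under a law $P_0$ and with probability $(1+\rho)/2$ under a law $P_1$. Let $S_2$ consist of:
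\begin{itemize}
\item in each group $s\in J$, the $2^j$ strings whose bit $j$ is $\eta_s$ and whose higher bits agree with the string of $S_1$;
\item the first $a'-\lfloor t/2\rfloor$ elements of $S_1$ in the blocks above $i$;
\item a fixed set of $y+\lfloor t/2\rfloor-2^jt$ elements outside all groups.
\end{itemize}
The second item is possible because $t\le a'\le n-2^i$. The number in the third lies in $[0,y]$, because $2^jt\le y$. Thus $|S_2|=a'+y$. The set $S_2$ is a function of $(G,J,\eta)$, so $\hat a$ is a function of $(M,G,J,\eta)$. Let $\kappa$ be the Kullback--Leibler divergence of the $P_1$-law of this tuple from its $P_0$-law.

{\em The divergence is large.} The intersection size $A$ equals $a'-\lfloor t/2\rfloor$ plus the number of correct guesses. Hence $\E_1A-\E_0A=\rho t/2=\varepsilon/8$, and under either law
\[
\E(A-a')^2\le t/4+(1/2+\varepsilon/8)^2\le\varepsilon^2 .
\]
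By (\ref{eq:R1}) and (\ref{eq:R2}), the target at the realized pair is at most $L\varepsilon+|A-a'|/2$. Its root mean square is therefore at most $2L\varepsilon$. The pair is independent of the shared randomness, so $\E(\hat a-A)^2\le(\varepsilon/32)^2$ under either law. Consequently
\[
\E_1\hat a-\E_0\hat a\ge\varepsilon/16,\qquad\E_0(\hat a-a')^2\le4\varepsilon^2,\qquad\E_1(\hat a-a')^2\le4\varepsilon^2 .
\]
Let $q_0,q_1$ be the densities of the tuple with respect to a common measure. By Cauchy--Schwarz and the standard inequality $\int(\sqrt{q_1}-\sqrt{q_0})^2\le\kappa$,
\[
\frac{\varepsilon}{16}\le\int(\hat a-a')(\sqrt{q_1}+\sqrt{q_0})(\sqrt{q_1}-\sqrt{q_0})\le4\varepsilon\sqrt\kappa .
\]
So $\kappa\ge2^{-12}$.

{\em The divergence costs information.} The law of $(M,G,J)$ is the same under $P_0$ and $P_1$. Under $P_0$ the guesses are uniform given this triple. Thus $\kappa=t\ln2-H_1(\eta\mid M,G,J)$, where $H_1$ is entropy under $P_1$.

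A bit equal to $1$ with probability $(1+\beta)/2$ has entropy $\ln2-\psi(\beta)$, where
\[
\psi(\beta)=\sum_{r\ge1}\frac{\beta^{2r}}{2r(2r-1)},\qquad\text{so that}\qquad\psi(\rho\beta)\le\rho^2\psi(\beta).
\]
Let $\beta_s$ be the bias of $\xi_s$ given $(M,G,\xi_{<s})$. Since $\xi$ is uniform given $G$, we have $\sum_s\E\psi(\beta_s)=I_{ij}$. Under $P_1$, given $(M,G,J,\xi_{<s})$ and the earlier guesses, $\eta_s$ has bias $\rho\beta_s$. Expand $H_1(\eta\mid M,G,J)$ by the chain rule, and condition the term of $\eta_s$ on $\xi_{<s}$ as well, which can only lower it. As $J$ is independent of $(M,G,\xi)$,
\[
\kappa\le\E\sum_{s\in J}\psi(\rho\beta_s)\le\rho^2\frac{t}{g_i}I_{ij}=\frac{\varepsilon^2}{16\,t\,g_i}I_{ij}.
\]
Therefore $I_{ij}\ge2^{-8}g_i\,t/\varepsilon^2$. Finally, $g_i\ge2^{i-1}$ and $t/\varepsilon^2\ge p_{ij}/4$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}(b)]
For each $i$, the sum (\ref{eq:Phi}) runs over $\lfloor\log(D/2^i)\rfloor+1\le2b_i+4\le6b_i$ values of $j$. Since $p_{ij}$ is non-increasing in $j$, the terms with $j<b_i$ make up at least a sixth of the sum. Lemma~\ref{lem:info} and (\ref{eq:chain}) give $B\ln2\ge2^{-11}\Phi(\varepsilon)/6$.
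\end{pf}

\section{Conclusion}

The variance of the maximum likelihood estimator for minwise hashing is governed by the size of the union. We have replaced the union by the symmetric difference while keeping the advantage at high containment. More generally, the sum $\Phi(\varepsilon)$ gives the storage needed for any regular target. Accuracy at different scales of $x$ must be paid for separately, and so must each further fingerprint bit at low containment. Within one scale, an error with leading term $xy/k$ costs only $O(k)$ bits, however small $y/x$ is.

Our comparisons concern orders of magnitude. The constants have not been optimized, and we report no experiments. The estimator may be biased, and the bias is included in the MSE. Unlike minwise hashing, the sketch offers no rule for merging overlapping sets.

\appendix

\section{Proof of Lemma~\ref{lem:syn}}\label{app:syn}

We use expander decoding in the manner of Sipser and Spielman~\cite{SS}, which takes polynomial time once the graphs are fixed. The following existence result is standard~\cite{BGIKS}. For $1\le s\le N/2$, there is a bipartite graph with $N$ left vertices, all of one degree $g$, and $O(s\log(N/s))$ right vertices, in which any $s'\le s$ left vertices have at least $\frac{15}{16}gs'$ neighbors.

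{\em Vectors modulo 3.} We first find a $0/1$ matrix $H$ with $O(K\log(2N/K))$ rows such that $Hz\bmod3$ determines any $z\in\mathbb F_3^N$ with at most $K$ non-zero entries. If $N<6K$, take the identity. Otherwise take the adjacency matrix of the graph with $s=3K$, and call the entries of $Hz$ {\em checks}.

While some coordinate has more than $3g/4$ of its checks equal to the same non-zero value, subtract that value from the coordinate and update the checks. Each step lowers the number of non-zero checks by more than $g/2$. So there are fewer than $2K$ steps, and the residual vector always has at most $3K$ non-zero entries. If it has $s'\ge1$ of them, at least $\frac78gs'$ checks touch exactly one, and another step is available. Hence the process ends with residual zero, and the steps add up to $z$.

{\em Integer vectors.} Let $z=z_1-z_2$ with $\|z\|_1\le K$. Expand $z$ in balanced ternary: $z^{(0)}=z$ and $z^{(r)}=\delta^{(r)}+3z^{(r+1)}$, with $\delta^{(r)}\in\{-1,0,1\}^N$. Each step at least halves the absolute value of every entry. So $\delta^{(r)}$ has at most $K_r=\lfloor K/2^r\rfloor$ non-zero entries.

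Let $H_r$ be the matrix for sparsity $K_r$. The syndrome of $z_1$ is the list of the vectors $H_rz_1\bmod3^{r+1}$ for $0\le r\le\log K$. Once $\delta^{(0)},\dots,\delta^{(r-1)}$ are known, the two syndromes give $3^rH_rz^{(r)}\bmod3^{r+1}$. This gives $H_r\delta^{(r)}\bmod3$, and thus $\delta^{(r)}$. The total length is
\[
\sum_r(r+1)\cdot O\left(K2^{-r}\left(r+\log(2N/K)\right)\right)=O(K\log(2N/K)).
\]
On other inputs, the decoder returns zero if a stage fails or the result has norm above $K$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

If $f_2\le n/4$, then $n/4<d\le5n/4$, so $U=n$ is good. Otherwise, the parities at level $i$ disagree independently, each with probability $\frac12\left(1-(1-2^{-i})^d\right)$.

At level $\ell$ this probability is at least $\frac12(1-1/e)>0.3$. By Hoeffding's inequality, $\Prob(U<2^\ell)\le e^{-Q_\ell/200}$. This event contributes $O(d^2/Q_\ell^2)$.

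At level $i=\ell+r$ with $r\ge8$, the probability is at most $d2^{-i-1}<2^{-r}$. From (\ref{eq:Q}) we have $Q_i\ge80$ and $Q_i\ge2^{-r}Q_\ell$. A union bound over the possible sets of disagreeing parities gives
\[
\Prob(U=2^i)\le2^{Q_i}2^{-rQ_i/4}\le2^{-rQ_i/8}\le2^{-5r}2^{-Q_i/2}=O\left(2^{-3r}Q_\ell^{-2}\right).
\]
On this event $(U+d)^2=O(4^rd^2)$, and the sum over $r\ge8$ is $O(d^2/Q_\ell^2)$. The remaining values $2^\ell,\dots,2^{\ell+7}$ of $U$ are good. \hfill$\Box$

\section{Proofs of Corollaries~\ref{cor:up} and~\ref{cor:low}}\label{app:cor}

{\em The targets.} For $\gamma\in\{0,1,2\}$, and with $z$ standing for either $m$ or $y$, put
\begin{align}\label{eq:targets}
h=\min(x,\,x\Lambda^\gamma/k),\qquad V=hz+h^2+1,\qquad\varepsilon=256+\sqrt V/8 .
\end{align}
For fixed $f_1$, $h$ is non-decreasing in $x$, while $h/x$ is non-increasing and at most $1$. Mark by primes the values at $(x+1,y+1,a-1)$. Then $0\le h'-h\le h'/(x+1)\le1$, $|z'-z|\le1$ and $z'\le x+1$. So $|V'-V|\le4h'\le4\sqrt{V'}$, which gives (\ref{eq:R1}). The changes allowed in (\ref{eq:R2}) multiply $\Lambda$ by at most $1.35$, $h$ by at most $4$, and $z$ by at most $2$. Thus the target is regular with $L=4$. The same is true for the choice $h=f_1/k$, for which $|V'-V|\le h$.

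\medskip
{\em Upper bounds.} Consider a type that takes part in (\ref{eq:pij}), and write $2^i=n2^{-s}$. Then $\Lambda\ge(s+1)/2$, and
\[
2^i\frac{m_j}{\varepsilon^2}\le64\,\frac xh\cdot\frac{m_j}{z}=O\left(1+\frac{k}{(s+1)^\gamma}\right)\frac{m_j}{z}.
\]
If $z=y$, then $m_j/z\le2^{-j}$. Summing over $i$ and $j$, such types contribute $O(k\log F)$ to $\Phi$ when $\gamma=0$, and $O(k+\log F)$ when $\gamma=2$.

The other possibility is $z=a<y$, where $m_j/z\le1$. Here $x>f_1/2$, so $s\le2$. Also $m_j\ge\varepsilon\ge x/(8k)$ forces $2^j\le8k$. Such types contribute $O(k\log k)$. Theorem~\ref{thm:main}(a) with $(\gamma,z)=(0,m)$, $(2,m)$ and $(2,y)$ now gives (\ref{eq:c1}), (\ref{eq:c2}) and (\ref{eq:c3}).

\medskip
{\em Lower bounds.} Put $k'=k/2^{24}$, and use $V$ and $\varepsilon$ from (\ref{eq:targets}) with
\[
(h,z)=(x/k',\,m),\qquad(f_1/k',\,m),\qquad(x\Lambda/k',\,y)
\]
for items 1, 2 and 3, respectively. For large $k_0$ we have $h\le x$ in items 1 and 3, so all three targets are among those shown to be regular. In each item the assumed MSE is at most $1+2^{-22}V\le(\varepsilon/256)^2$; for item 2 this uses (\ref{eq:order}) and $u\le2f_1$. So Theorem~\ref{thm:main}(b) applies. We bound $\Phi$ from below using class $n=F$.

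For items 1 and 3, take $x=y=2^i$ and $a=F-2^i$, with $\sqrt F\le2^i\le F/2$. Let $\gamma=0$ and $\gamma=1$, respectively. Then $\varepsilon^2=O(4^i\Lambda^\gamma/k)$ and $\varepsilon\le m_0=2^i$, so $2^ip_{i0}=\Omega(k/\Lambda^\gamma)$. As $\Lambda=2+\ln(F/2^i)$, the sum over $i$ is $\Omega(k\log F)$ for $\gamma=0$ and $\Omega(k\log\log F)$ for $\gamma=1$.

For item 2, take $a=\lceil F/\sqrt k\rceil$ and $x=y=F-a$, so that $2^i=F/2$. Then $\varepsilon=O(Fk^{-3/4})$, which is at most $a$ for large $k_0$. Whenever $2^j\le\sqrt k/4$, we have $m_j=a$ and $2^{i+j}\le D$, and hence $2^ip_{ij}=\Omega(k)$. There are $\Omega(\log k)$ such $j$. \hfill$\Box$

\end{document}
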